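# Second-Order Bounds on the Content-Type Gain of Combination Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—A receiver that accepts any message of a given type is easier to serve than one that names its message. Song and Fragouli measured this advantage on a combination network with $m$ types, $u$ choices per type and $k$ relays, and found a gain close to $u$ under random requests. This paper asks how close. For fixed $m,u\ge2$, $k\to\infty$, and zero-error codes of unrestricted length, we show that the gain converges to a number strictly below $u$. When $m$ is a power of two, the relative shortfall is $\Theta_m\big(u^{-(m-1)(2+\log_2m)/2}\big)$. Up to logarithmic factors, this is the $(2+\log_2m)$-th power of the earlier bound. Our bounds match whenever $m$ has at most two ones in binary, which covers $2\le m\le6$, and leave a gap otherwise. The converse holds for nonlinear codes, and the construction is linear with length exponential in $k$.

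## I. INTRODUCTION

A network that distributes advertisements can send the same one to everybody, and a multicast code then makes every received symbol useful. Suppose, however, that one neighborhood slightly prefers hotels in Rome and the next slightly prefers hotels in Lisbon. We would like to tilt the multicast toward each neighborhood. Since every relay serves many neighborhoods with unrelated tastes, it is not clear that any tilt is possible, or what it would cost.

This question decides the average-case gain of content-type coding on the combination network of Song and Fragouli [1]. A multicast that ignores the requests delivers requested messages at average rate $m/u$, against rate $m$ for content-type requests. To do better, a code must exploit small random differences in popularity among the receivers behind each set of relays. Lemma 3 of [1] bounds the improvement by letting every set receive its most popular messages at no cost. It leaves open whether any improvement survives as the number of relays grows.

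We make three contributions. First, we construct codes for which an improvement survives. Theorem 1 of [1] states that the gain tends to $u$, and its proof lets $m$ and $u$ grow with $k$; with $m,u\ge2$ fixed, the limit is smaller. Second, we prove a converse for all zero-error codes, which matches the construction up to factors depending on $m$ when $m$ has at most two ones in binary. Third, for the same values of $m$ and many relays, we find the order of the tradeoff between throughput and tilt toward random preferences.

Section II gives the model and the theorems, Section III the code, and Section IV the converse. Section V discusses earlier work and open questions. The appendices derive the theorems from the lemmas.

## II. SPECIFIC REQUESTS OVER COMBINATION NETWORKS

*Motivating example:* Take $m=2$. For each message, call a fraction $b$ of the relays special. Our code lets a pair of relays skip a message of an unpopular stream when both relays are special for it. This frees capacity of order $b^2$. Coded symbols meant for other pairs waste only $O(b^3)$. If the skipped stream is less popular by a relative margin $\sigma$, the net benefit is of order $\sigma b^2-O(b^3)$, which is of order $\sigma^3$ for the best $b$. For general $m$, this suggests $\sigma^{m+1}$. We will see that the right exponent grows only logarithmically in $m$.

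*Problem formulation:* There are $m\ge2$ sources, one per type, and each holds $u\ge2$ *streams*. In a block of length $T$, a stream consists of $T$ messages. All messages are independent and uniform over an alphabet of size $q$. Every source reaches each of $k$ *relays*, which are the $A$–$B$ edges of [1]. Relay $a$ carries $T$ symbols $X_a$. The converse allows $X_a$ to be any function of all the messages. In the construction, each source sends each relay at most $T$ symbols.

A *group* is a set $S$ of $m$ relays. It serves $d\ge u$ receivers, each of which observes $(X_a)_{a\in S}$. Every receiver requests one stream of each type, uniformly and independently, for the whole block. The network $B(m,k,u)$ of [1] is the case $d=u^m$. We write
$$\lambda=d/u\ge1$$
for the mean number of requests for a stream within a group. The code, including $q$ and $T$, may depend on all the requests.

*Performance metrics:* Let $D_S$ be the set of messages that are functions of $(X_a)_{a\in S}$. A receiver's rate is the number of messages in $D_S$ from its requested streams, divided by $T$. Let $R^a$ be the expectation, over the requests, of the supremum over codes of the average receiver rate. Content-type requests have rate $m$ [1, Lemma 1], so the gain is $G^a=m/R^a$.

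Deleting a uniformly random relay from a code shows that $R^a$ is nonincreasing in $k$. We can therefore define
$$\Delta=\lim_{k\to\infty}\frac{u}{G^a}-1=\lim_{k\to\infty}\frac{uR^a}{m}-1.$$

For $2^s\le n<2^{s+1}$, put
$$\psi(n)=s+n/2^s .$$
This interpolates $1+\log_2n$ linearly between powers of two. Let $m^*$ be $m$ with all but its two leading binary ones replaced by zeros. Then $0\le\psi(m)-\psi(m^*)<1/2$, and $m^*=m$ when $m$ has at most two ones. Throughout, $c$ and $C$ are positive constants that depend only on $m$ and may change from line to line.

*Theorem 1:* For all $m\ge2$ and $d\ge u\ge2$,
$$c\,\lambda^{-(1+\psi(m))/2}\;\le\;\Delta\;\le\;C\,\lambda^{-(1+\psi(m^*))/2}. \tag{1}$$

For $B(m,k,u)$ we have $\lambda=u^{m-1}$, and [1, Lemma 3] gives $\Delta\le C\lambda^{-1/2}\sqrt{\ln u}$. The table compares the exponents of $1/u$ in $\Delta$.

| $m$ | 2 | 3 | 4 | 5 | 6 | 8 |
|---|---|---|---|---|---|---|
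| Bound in [1], ignoring the logarithm | 1/2 | 1 | 3/2 | 2 | 5/2 | 7/2 |
| Exact exponent, from (1) | 3/2 | 7/2 | 6 | 17/2 | 45/4 | 35/2 |

For example, the limiting gain is $u-\Theta(u^{-1/2})$ with two types and $u-\Theta(u^{-5/2})$ with three.

The same exponents govern the cost of personalizing a multicast. Let $u$ be even, and let each group independently *like* a uniformly random half of the streams of each type. The *loss* of a code is the average over groups of $1-|D_S|/(mT)$. Its *bias* is the average over groups of the number of liked messages in $D_S$ minus the number of other messages in $D_S$, divided by $mT$.

*Theorem 2:* Fix $m\ge2$, an even $u$, and $0<\eta\le1$. With probability tending to one as $k\to\infty$, the supremum of the bias over codes with loss at most $\eta$ lies between
$$c\,\eta^{\psi(m)/(1+\psi(m))}\quad\text{and}\quad C\,\eta^{\psi(m^*)/(1+\psi(m^*))}.$$

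With two types, a loss $\eta$ thus buys a bias of order $\eta^{2/3}$, whereas time sharing with a fixed code gives only order $\eta$.

The lower bounds in both theorems follow from Lemmas 1–3, and the upper bounds from Lemmas 4–7.

## III. A CODE THAT LETS GROUPS SKIP MESSAGES

Each message will assign a label to every relay. A group may skip the message only if its $m$ labels form a *legal* tuple. We want many legal tuples. We also need to be able to point to a corrupted entry when some entries of a legal tuple are replaced at random. The relay we point to will carry the coded symbol, which keeps that symbol away from groups that cannot use it.

### A. Legal tuples

Let $2^s\le m<2^{s+1}$. Choose a power of two $Q\ge m$ and put $b=Q^{-2^s}$. We call such $b$ *admissible*. Consecutive admissible values differ by a factor of at most $2^m$.

Define a code of length $m$ as the product of the following layers.

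- For each $\rho\in\{2,4,\dots,2^s\}$, take a Reed–Solomon code of dimension $m-\rho$ over the field with $b^{-1/\rho}$ elements. Dimension zero means the zero code.
- As a top layer, take the zero code over $\mathbb F_Q$.

The product alphabet $\Sigma$ has size $1/b$. The code contains a fraction $b^sQ^{-m}=b^{\psi(m)}$ of $\Sigma^m$.

A *label* is an element of $\mathcal A=[m]\times\Sigma$, that is, a position and a value. A tuple $\ell\in\mathcal A^m$ is *legal* if it is a reordering of $((1,w_1),\dots,(m,w_m))$ for some codeword $w$. The fraction of legal tuples is
$$\gamma=\frac{m!}{m^m}\,b^{\psi(m)}.$$

A set $U\subseteq[m]$ is *consistent* in $\ell$ if $\ell_U$ can be completed to a legal tuple. Subsets of consistent sets are consistent. We call $\ell$ *$n$-ambiguous* if every index belongs to a consistent set of size $n$.

*Lemma 1:* Fix $U\subset[m]$ with $1\le|U|=n<m$, and fix $\ell_U$. If the other labels are independent and uniform, then $\ell$ is $n$-ambiguous with probability at most $2^{m^2}b$.

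*Proof:* Call the $v=m-n$ indices outside $U$ *new*, and condition on the positions in their labels. For each new index $i$, fix an $n$-set $U_i\ni i$. There are at most $2^{m^2}$ choices, so it suffices to show that all the $U_i$ are consistent with probability at most $b$. We may assume that the positions within each $U_i$ are distinct. The values in different layers are independent.

In the top layer, all new values must vanish. This has probability $b^{v/2^s}$, which settles the case $v\ge2^s$.

Consider a layer $\rho>v$. Its dimension is $t=n-(\rho-v)$, and any $t$ entries of a consistent set determine the others. If some $U_i$ contains at least $\rho-v$ new indices, the probability in this layer is at most $b^{(\rho-v)/\rho}$. Otherwise every $U_i$ contains more than $t$ indices of $U$. Then all $v$ new values are determined, and the probability is at most $b^{v/\rho}$. In either case it is at most $b^{\min(v,\rho-v)/\rho}$.

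For $v<2^s$, let $\rho_0$ be the power of two with $v<\rho_0\le2v$. Layer $\rho_0$, the layers $2\rho_0,\dots,2^s$, and the top layer together give the exponent
$$\frac{\rho_0-v}{\rho_0}+v\Big(\frac1{\rho_0}-\frac1{2^s}\Big)+\frac v{2^s}=1.\qquad∎$$

For each index of $\ell$, consider the largest size of a consistent set containing it, taken as zero if there is none. Let $\pi(\ell)$ be an index for which this size is smallest. Then
$$\pi(\ell)\in U\ \text{ and }\ U\text{ consistent}\quad\Longrightarrow\quad \ell\text{ is }|U|\text{-ambiguous}. \tag{2}$$

### B. Coding one stream

Index the messages $W_x$ used from a stream by
$$x=(f,y,\ell)\in\Omega=\{0,1\}^k\times\mathcal A^k\times\mathcal A^m .$$
Thus $x$ gives each relay $a$ a flag $f_a$ and a label $y_a$, and it has a register $\ell$ of $m$ further labels. Put
$$N=|\Omega|=2^k(m/b)^{k+m},\qquad \epsilon=2^{-m}\gamma,\qquad K=m\,8^m2^{m^2}.$$

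Let an arbitrary family of groups *skip* the stream. If $S$ skips it, let $M_S$ consist of those $x$ whose flags on $S$ all equal one and whose labels on $S$ are legal. Then $|M_S|=\epsilon N$. For other groups let $M_S=\emptyset$.

*Lemma 2:* Over any field there are spaces $V_a$ of linear forms in $(W_x)_{x\in\Omega}$ with the following properties, where $V_U=\sum_{a\in U}V_a$.

1. For every group $S$, the space $V_S$ contains $W_x$ for all $x\notin M_S$.
2. For every group $S$, $\dim V_S\le N-(1-Kb)|M_S|$.
3. For every set $U$ of relays, $\dim V_U\ge(1-2^{-|U|})N$.

*Proof:* For $S=\{a_1<\dots<a_m\}$, let $\sigma_S$ be the involution of $\Omega$ that flips the flags on $S$ and exchanges $y_{a_i}$ with $\ell_i$ for all $i$. The space $V_a$ is spanned by the messages $W_x$ whose flag at $a$ is zero, together with the sums
$$Y_a(z)=\sum_{S'}W_{\sigma_{S'}z},\qquad z=(f,y,\ell)\in\Omega .$$
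The sum is over the groups $S'$ such that $f$ vanishes on $S'$, the $\pi(\ell)$-th element of $S'$ is $a$, and $\sigma_{S'}z\notin M_{S'}$. The uncoded messages give property 3.

For property 1, let $x\notin M_S$. If $x$ has a zero flag on $S$, then $W_x\in V_S$ directly. Otherwise put $z=\sigma_Sx$. Then $W_x$ occurs in $Y_a(z)$ for some $a\in S$. Every other term comes from a group $S'\ne S$, and its flags on the nonempty set $S\setminus S'$ are zero. These terms lie in $V_S$ and can be subtracted.

For property 2, we count the sums $Y_a(z)$, with $a\in S$, that have a term in $M_S$. All other generators of $V_S$ involve only messages outside $M_S$.

Suppose such a term comes from $S'$. Then $S'\neq S$ and $a\in S\cap S'$. Let $U\subset[m]$ be the set of ranks, within $S'$, of the elements of $S\cap S'$. Then $1\le|U|<m$ and $\pi(\ell)\in U$. The labels of $\sigma_{S'}z$ on $S$ are $\ell_U$ and $y_{S\setminus S'}$, in some order, and they are legal. Hence $U$ is consistent in $\ell$, and by (2), $\ell$ is $|U|$-ambiguous.

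Fix $U$ and $S\setminus S'$, for which there are at most $4^m$ choices, and take $z$ uniform. The labels $(\ell_U,y_{S\setminus S'})$ are legal with probability $\gamma$. Given these labels, Lemma 1 bounds the probability of ambiguity by $2^{m^2}b$. Allowing $m$ choices of $a$, the count is at most $m4^m2^{m^2}b\gamma N=Kb\,\epsilon N$. ∎

### C. Coding all streams

*Lemma 3:* Let $b$ be admissible with $Kb\le1/2$, and let $h=\lfloor u/2\rfloor$. Suppose each group skips any $h$ streams of each type. There is a linear code of length
$$T=\big(u-h\epsilon(1-Kb)\big)N$$
in which each group decodes $N$ messages from every stream it does not skip, and between $(1-\epsilon)N$ and $(1-\epsilon+Kb\epsilon)N$ from every stream it skips.

*Proof:* Note that $N\le T\le uN$, and that $L=T/m$ is an integer by the formula for $N$. We use $N$ messages from each stream and treat each type separately. Let $\bar V_a$ be the direct sum of the spaces of Lemma 2 over the $u$ streams of the type. Then $\dim\bar V_S\le mL$ for every group. Relay $a$ will carry $L$ forms from $\bar V_a$, so the $m$ types fill its $T$ symbols.

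We use Rado's theorem in its deficiency form [10]: if one vector is chosen from each of the subspaces $A_1,\dots,A_n$, the largest possible rank is $\min_{I\subseteq[n]}\big(\dim\sum_{i\in I}A_i+n-|I|\big)$. The largest rank available to $S$ is therefore
$$\min_{U\subseteq S}\big(\dim\bar V_U+(m-|U|)L\big).$$
For $|U|=j<m$ we have $1-2^{-j}\ge j/(j+1)\ge j/m$, so property 3 gives $\dim\bar V_U\ge jL$. Hence the minimum equals $\dim\bar V_S$.

Thus, for each $S$, some minor of order $\dim\bar V_S$ is a nonzero polynomial in the coefficients chosen by the relays. Over a field with more than $\binom km uN$ elements, one choice makes all these minors nonzero. Every group then receives exactly the space $\bar V_S$. Properties 1 and 2 give the stated counts. ∎

## IV. A CONVERSE FOR ALL CODES

Fix a code. Let $x=(x_1,\dots,x_m)$ be uniform on $[k]^m$, with repetitions allowed. Let $X_x$ be the symbols of these relays and $D_x$ the set of messages they determine. Entropies are to base $q$ and are taken over the messages, for fixed $x$. The symbols $\mathbb E$ and $\Pr$ refer to $x$. The wasted capacity is
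$$J=mT-\mathbb E|D_x|\ge0 .$$
For a message $\omega$ and $U\subseteq[m]$, put
$$M^\omega=\{x:\omega\notin D_x\},\qquad e_U^\omega(x)=\Pr(M^\omega\mid x_U).$$
The set $M^\omega$ is invariant under permutations of the coordinates.

### A. An entropy inequality

The first lemma says that an efficient group seldom decodes a message that all of its parts tend to miss.

*Lemma 4:* If $U_1\cup\dots\cup U_r=[m]$, then
$$\sum_\omega\mathbb E\Big[\mathbf 1\{x\notin M^\omega\}\min_i e^\omega_{U_i}(x)\Big]\le rJ .$$

*Proof:* Fix $U$ and $x_U$. For a set $F$ of messages, let $\mu_U(F)=H(X_{x_U}\mid W_{F^c})$, where $W_{F^c}$ denotes the messages outside $F$. This function is increasing and vanishes at $\emptyset$. It is submodular, because it equals $H(X_{x_U},W_{F^c})-|F^c|$.

Order the messages by decreasing $e_U^\omega$, and let $\delta_\omega$ be the increments of $\mu_U$ along this order. Submodularity gives $\mu_U(F)\ge\sum_{\omega\in F}\delta_\omega$, with equality for initial segments. With $F_U^\theta=\{\omega:e_U^\omega>\theta\}$, it follows that
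$$\int_0^1\mu_U(F^\theta_U)\,d\theta=\sum_\omega e_U^\omega\delta_\omega\le\mathbb E\big[\mu_U(D_x^c)\mid x_U\big].$$
Also $\mu_U(D_x^c)\le H(X_x\mid W_{D_x})\le mT-|D_x|$. So the integral has expectation at most $J$.

Now let $F=\bigcap_iF^\theta_{U_i}$. The messages in $D_x\cap F$ are functions of $X_x$ and are independent of $W_{F^c}$. Hence
$$|D_x\cap F|\le H(X_x\mid W_{F^c})\le\sum_i\mu_{U_i}(F)\le\sum_i\mu_{U_i}(F_{U_i}^\theta).$$
Integrate over $\theta$ and take expectations. ∎

### B. The structure of missing messages

When the quantity in Lemma 4 is small, the set of tuples that miss a message is close to a product set or is concentrated on few relays.

*Lemma 5:* Let $2\le r\le m$ and $0<\theta\le4^{-m}$. Let $\mathcal V$ be a finite set with uniform measure and $|\mathcal V|\ge1/\theta$. For a symmetric set $M\subseteq\mathcal V^r$, put
$$e(v)=\Pr(M\mid v_1=v),\qquad\kappa=\mathbb E\big[\mathbf 1_{M^c}\min_ie(v_i)\big],\qquad\beta=(2\theta)^{1/(r-1)}.$$
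There is a set $B\subseteq\mathcal V$ with $\Pr(M,\ v_1\notin B)\le\kappa/\theta$ such that one of the following holds:

(i) $\Pr(M\,\triangle\,B^r)\le(r+1)\kappa/\theta$;

(ii) $\Pr(B)\le2\beta$ and $\Pr(M^c)\ge1/2$.

*Proof:* Let $B_0=\{e>\theta\}$. If $\Pr(B_0)\ge\beta$, take $B=B_0$. Otherwise let $B$ consist of the $\lceil\beta|\mathcal V|\rceil$ points with largest $e$. In both cases $\Pr(B^{r-1})\ge2\theta$, and each $v\notin B$ has $e(v)\le\theta$ and $e(v)\le\min_Be$.

Given $v_1=v\notin B$, with probability at least $\theta$ the other coordinates lie in $B$ and the tuple lies outside $M$. The minimum in $\kappa$ then equals $e(v)$. Therefore $\kappa\ge\theta\Pr(M,\ v_1\notin B)$, and symmetry gives $\Pr(M\setminus B^r)\le r\kappa/\theta$.

In the first case $e>\theta$ on $B$, so $\Pr(B^r\setminus M)\le\kappa/\theta$ and (i) holds. In the second case $\Pr(M)\le\beta+\theta\le1/2$, and (ii) holds. ∎

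### C. Correlation with random requests

Suppose each multiset of $m$ relays *marks* each stream with probability $p\in(0,1)$, independently across multisets. Marks on different streams may be dependent. Let $\chi^\omega(x)$ indicate that $x$ marks the stream of $\omega$, and put
$$g^\omega=\chi^\omega-p,\qquad\Gamma=\sum_\omega\mathbb E\big[g^\omega(x)\,\mathbf 1\{\omega\in D_x\}\big].$$

Call the marking *typical* if, for every stream, all values of the conditioned coordinates, and all $A,A'\subseteq[k]$,
$$\big|\mathbb E[g\mid x_1,\dots,x_{m-1}]\big|\le k^{-1/3}, \tag{3}$$
$$\big|\mathbb E[g\,\mathbf 1_A(x_{m-1})\mathbf 1_{A'}(x_m)\mid x_1,\dots,x_{m-2}]\big|\le k^{-1/3}. \tag{4}$$
By Hoeffding's inequality, one instance of (3) fails with probability at most $2e^{-2k^{1/3}}$, and one instance of (4) with probability at most $2e^{-k^{4/3}/2}$. There are $k^{m-1}$ and $k^{m-2}4^k$ instances per stream, respectively. So the marking is typical with probability tending to one. Typicality does not refer to the code, which may therefore depend on the marks.

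*Lemma 6:* There is $C_1=C_1(m)$ such that, for a typical marking, $0<\theta\le4^{-m}$ and $k\ge1/\theta$, every code satisfies
$$\Gamma\le C_1\Big(J/\theta+\theta^{\psi(m^*)}p(1-p)\,T+uk^{-1/3}T\Big).$$

*Proof:* Consider the chain of sizes $m^*,2^s,2^{s-1},\dots,2$, where $s=\lfloor\log_2m\rfloor$ and the first two entries are identified if equal. For $n$ in the chain, let $t=n/2$ if $n$ is a power of two, and $t=n-2^s$ otherwise. Then $t$ divides $n$; put $r=n/t$. If $n>2$, the next size is $n-t$, and
$$\psi(n)=\psi(n-t)+\frac1{r-1}. \tag{5}$$

Split the last $n$ coordinates into $r$ consecutive blocks of size $t$. Let $U_{n,i}$ consist of the first $m-n$ coordinates and block $i$. These $r$ sets cover $[m]$. Fix $\omega$, drop it from the notation, and define
$$Z_n(x)=\sum_{n'\le n}\mathbf 1\{x\notin M\}\min_ie_{U_{n',i}}(x),$$
where $n'$ runs over the chain. We prove by induction along the chain that, for every value $z$ of the first $m-n$ coordinates,
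$$\big|\mathbb E[g\mathbf 1_M\mid z]\big|\le C\Big(\frac{\mathbb E[Z_n\mid z]}{\theta}+\theta^{\psi(n)}p(1-p)\Pr(M^c\mid z)+k^{-1/3}\Big). \tag{6}$$

Apply Lemma 5 to the slice of $M$ at $z$, with $\mathcal V=[k]^t$ and the blocks as $v_1,\dots,v_r$. Its $\kappa$ is the conditional expectation of the term $n'=n$ of $Z_n$.

In case (i), condition further on all coordinates except one in the first block and one in the second. The set $B^r$ becomes a product of two subsets of $[k]$. By (4) and the symmetry of $g$, we get $|\mathbb E[g\mathbf 1_{B^r}\mid z]|\le k^{-1/3}$. The left side of (6) is thus at most $k^{-1/3}+(r+1)\kappa/\theta$.

In case (ii) with $n=2$, use the identity $|g|=2p(1-p)+(1-2p)g$. With (4) and $\Pr(B)\le4\theta$, it gives
$$\big|\mathbb E[g\mathbf 1_M\mid z]\big|\le\frac{2\kappa}\theta+\mathbb E\big[|g|\mathbf 1_{B^2}\mid z\big]\le\frac{2\kappa}\theta+32\theta^2p(1-p)+k^{-1/3}.$$
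Since $\psi(2)=2$ and $\Pr(M^c\mid z)\ge1/2$, this proves (6).

In case (ii) with $n>2$,
$$\big|\mathbb E[g\mathbf 1_M\mid z]\big|\le\frac\kappa\theta+\mathbb E\Big[\mathbf 1_B(v_1)\,\big|\mathbb E[g\mathbf 1_M\mid z,v_1]\big|\;\Big|\;z\Big].$$
Apply (6) for $n-t$ inside the expectation, bounding $\Pr(M^c\mid z,v_1)$ by one. The middle term acquires the factor $\Pr(B)\le2(2\theta)^{1/(r-1)}$. By (5) and $\Pr(M^c\mid z)\ge1/2$, we obtain (6) for $n$.

Finally take $n=m^*$ and average over $z$. By (3), replacing $\mathbf 1_M$ with $\mathbf 1_{M^c}$ changes the absolute value of the expectation by at most $k^{-1/3}$. Sum over the $muT$ messages. Lemma 4 gives $\sum_\omega\mathbb EZ^\omega_{m^*}\le CJ$, and $\sum_\omega\Pr(x\notin M^\omega)\le mT$. ∎

For rare marks we also need a cut-set bound.

*Lemma 7:* For a typical marking and $k$ large in terms of $p$, every code satisfies $\Gamma\le6m\sqrt p\,T$.

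*Proof:* Let $\Gamma'=\sum_\omega\mathbb E[\chi^\omega\mathbf 1\{\omega\in D_x\}]$, so that $\Gamma\le\Gamma'\le mT$. We may assume $p\le1/2$. Put $n=\lfloor(2p)^{-1/2}\rfloor$.

Draw $z\in[k]^{m-2}$ and relays $v_1,\dots,v_n,w_1,\dots,w_n$ independently and uniformly. The $n^2$ tuples $(z,v_i,w_j)$ use at most $m-2+2n\le mn$ relays. Together they therefore decode at most $mnT$ messages.

Count the pairs consisting of a message and one of these tuples, such that the tuple decodes the message and is the only one to mark its stream. Each message is counted at most once. Given one tuple, (3) shows that some other tuple marks a given stream with probability at most $(n^2-1)(p+k^{-1/3})$, which is at most $1/2$ for large $k$. Hence $n^2\Gamma'/2\le mnT$. Since $n\ge\frac12(2p)^{-1/2}$, the claim follows. ∎

## V. CONCLUSIONS AND SHORT DISCUSSION

We have bounded how far the average gain of [1] lies below $u$ when there are many relays. The order is determined when $m$ has at most two ones in binary. For other $m$, starting with $m=7$, the exponents of $\lambda$ in (1) differ by less than $1/4$, and we do not know the exact value. We have not optimized the constants, whose ratio grows quickly with $m$.

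Growing alphabets or block lengths are necessary for the improvement. If $q$ and $T$ are fixed, there are only $e^{O(k)}$ codes. The rate of each is an average of $\binom km$ independent bounded variables with means at most $m/u$. Hoeffding's inequality and a union bound then show that the best of these codes has expected rate at most $m/u+o(1)$.

The cancellation of interference in Lemma 2 comes from coded caching [2], in the multi-access form of Muralidhar, Katyal and Rajan [3], which is optimal under uncoded placement for distinct requests [4]. What we add is the choice of which messages to skip and which relay carries each sum. The rule $\pi$ is similar in spirit to tracing with identifiable-parent codes [11]. The first step of Lemma 4 is the greedy inequality behind the Lovász extension [9], and Lemma 7 adapts the cut-set argument of [2]. Long messages are also known to help with arbitrary patterns on $m$-sets in secret sharing [7]. Related studies consider storage codes whose pairs of nodes recover prescribed messages [5], alphabet sizes for multicast on combination networks [6], and preferences over a single broadcast link [8]. We know of no earlier improvement on Lemma 3 of [1].

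## APPENDIX A
### PROOF OF THEOREM 1

#### A. Achievability

Within each type, form $h=\lfloor u/2\rfloor$ disjoint pairs of streams. Each group skips the less requested stream of every pair, breaking ties arbitrarily.

Let $Z$ be the difference between the two request counts in a pair. It is a sum of $d$ independent variables, each equal to $1$ or $-1$ with probability $1/u$ apiece and zero otherwise. Thus $\mathbb EZ^2=2\lambda$ and $\mathbb EZ^4\le2\lambda+12\lambda^2\le14\lambda^2$. By Hölder's inequality,
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\sqrt\lambda}2 .$$
The smaller count has mean $\lambda-\mathbb E|Z|/2$. So the expected fraction of requests that are for skipped streams is at most $(h/u)(1-\delta)$, where $\delta=1/(4\sqrt\lambda)$.

Take the largest admissible $b$ with $Kb\le\delta/2$, so that $b\ge c\delta$. Put $\epsilon'=\epsilon h/u\ge\epsilon/3$. Lemma 3 gives, for every $k\ge m$,
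$$\frac{uR^a}m\ge\frac{1-\epsilon'(1-\delta)}{1-\epsilon'(1-Kb)}\ge1+\epsilon'(\delta-Kb)\ge1+c\,\delta^{1+\psi(m)} .$$
This is the lower bound in (1).

#### B. Converse

Fix $m,u,d$ and write $\psi^*=\psi(m^*)$. Here $o(1)$ tends to zero with $k$, uniformly over codes. Give every multiset with a repeated relay $d$ fictitious receivers with independent random requests. Let $\nu^\omega(x)$ be the number of receivers at $x$ that request the stream of $\omega$. Since $x$ has a repetition with probability $o(1)$, the average rate $R$ of any code satisfies
$$dTR=\sum_\omega\mathbb E\big[\nu^\omega(x)\mathbf 1\{\omega\in D_x\}\big]+o(1)T .$$

For $t=1,\dots,d$, mark a stream when it has at least $t$ requests. The marking probability is $p_t=\Pr(\nu\ge t)$, where $\nu$ is binomial with parameters $d$ and $1/u$. Let $\Gamma_t$ be the corresponding correlation. With probability $1-o(1)$, all $d$ markings are typical, and we assume this. Since $\sum_tp_t=\lambda$,
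$$dTR=\lambda(mT-J)+\sum_{t=1}^d\Gamma_t+o(1)T. \tag{7}$$

Define
$$\tau_t=1+\frac{|t-\lambda|}{\sqrt\lambda},\qquad\theta_t=\frac{4C_1\tau_t^2}{\sqrt\lambda}.$$
Comparison with an integral gives $\sum_t\tau_t^{-2}\le2+2\sqrt\lambda\le4\sqrt\lambda$. Hence
$$\sum_tC_1/\theta_t\le\lambda. \tag{8}$$

Let $\bar p_t=p_t$ for $t>\lambda$, and $\bar p_t=1-p_t$ otherwise. For $|y|\le1$, the binomial moment generating function satisfies $\mathbb Ee^{y(\nu-\lambda)}\le e^{\lambda y^2}$. Taking $y=\pm\lambda^{-1/2}$ gives $\bar p_t\le e^{2-\tau_t}$.

We claim that for every $t$,
$$\Gamma_t\le C_1J/\theta_t+C\theta_t^{\psi^*}\sqrt{\bar p_t}\,T+o(1)T. \tag{9}$$
If $\theta_t\le4^{-m}$, this follows from Lemma 6. Otherwise $\theta_t^{\psi^*}\ge c$, and it suffices to show $\Gamma_t\le C\sqrt{\bar p_t}\,T$. For $t>\lambda$ this is Lemma 7. For $t\le\lambda$ we have $g^\omega\le\bar p_t$, so $\Gamma_t\le\bar p_t\,mT$.

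Substitute (9) into (7). By (8), the terms containing $J$ have a nonpositive sum. Moreover,
$$\sum_t\theta_t^{\psi^*}\sqrt{\bar p_t}\le C\lambda^{-\psi^*/2}\sum_t\tau_t^{2\psi^*}e^{-\tau_t/2}\le C\lambda^{-\psi^*/2}\sum_t\tau_t^{-2}\le C\lambda^{(1-\psi^*)/2}.$$
Dividing by $dT=\lambda uT$ gives
$$R\le\frac mu\Big(1+C\lambda^{-(1+\psi^*)/2}\Big)+o(1).$$
For atypical requests we use $R\le m$. Taking expectations and letting $k\to\infty$ proves the upper bound in (1). ∎

## APPENDIX B
### PROOF OF THEOREM 2

#### A. Achievability

Let each group skip the $h=u/2$ streams of each type that it does not like. In Lemma 3 we have $hN\le T\le uN$. The loss is therefore at most $hKb\epsilon N/T\le Kb\epsilon$, and the bias is at least $h\epsilon(1-Kb)N/T\ge\epsilon/4$.

Take the largest admissible $b$ with $Kb\le1/2$ and $Kb\epsilon\le\eta$. Since $\epsilon$ is a constant multiple of $b^{\psi(m)}$, we have $b\ge c\eta^{1/(1+\psi(m))}$. This gives the lower bound.

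#### B. Converse

Give independent preferences to the multisets with repetitions, and mark the liked streams. Then $p=1/2$, and the marking is typical with probability $1-o(1)$. A code with loss at most $\eta$ has $J\le(\eta+o(1))mT$ and bias $2\Gamma/(mT)+o(1)$. Lemma 6 with $\theta=4^{-m}\eta^{1/(1+\psi(m^*))}$ bounds the bias by
$$C\big(\eta/\theta+\theta^{\psi(m^*)}\big)+o(1)\le C\eta^{\psi(m^*)/(1+\psi(m^*))}$$
for all sufficiently large $k$. ∎
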